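# The cost of time resolution in identifying two-state real-time automata

Claude

*Autonomous unpublished manuscript*

**Abstract** A deterministic real-time automaton (DRTA) writes its time constraints in binary. One may therefore hope to identify it at a cost that hardly depends on the number $T$ of possible time values. Verwer, de Weerdt and Witteveen achieved this for identification in the limit. We show that, unless NP = RP, it cannot be achieved from random examples under arbitrary distributions. Our targets have two states, one event symbol and at most $T^{\varepsilon}$ transitions, for any fixed $\varepsilon>0$. Each example has polylogarithmically many events. No algorithm that runs in time polynomial in $T$ and uses $T^{1-\varepsilon}$ examples can guarantee 51% accuracy on these targets if it returns a DRTA, a DFA for sampled data, or a deterministic timed automaton with at most $\log T$ clocks. Nor can a polynomial-time algorithm always find a consistent DRTA with $T^{1-\varepsilon}$ transitions for a sample of total length at most $T$. Both exponents are optimal: $O(T)$ examples and $2T$ transitions suffice in polynomial time. Without a time limit, $O(T^{\varepsilon}\log T)$ examples suffice.

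**Keywords** Real-time automata · Sample complexity · Hardness of approximation · Supervised learning

## 1 Introduction

We study how much labeled data an efficient algorithm needs in order to identify a timed model. The data are sequences of events, each with the delay since the previous event. The goal is a model that labels new sequences correctly. By Occam's razor, a small model that agrees with the data will do, so we also ask how small a model can be found efficiently.

Suppose that a delay takes one of $T$ values. A *deterministic finite-state automaton* (DFA) can handle such data after *sampling*, which replaces each delay by a run of tick symbols. This is a unary representation of time, and its cost grows with $T$. A *deterministic real-time automaton* (DRTA) instead tests whether a delay lies in an interval, which takes $O(\log T)$ bits to write down.

Verwer et al. (2012) turned this saving into an algorithm, RTI. With a suitable evidence value, RTI identifies DRTAs in the limit from polynomial time and data. In their experiments its accuracy changed little when $T$ increased, whereas that of the sampling approach fell. They also proved that finding the time constraints for a given five-state structure is NP-complete over unbounded alphabets.

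These results leave a natural improvement open. The convergence theorem assumes that the data contain a particular characteristic set, and the hardness theorem concerns only exact solutions. A better evidence value might still guarantee a nearly smallest DRTA on every sample. It would then learn from a number of random examples polynomial in $\log T$, the target size and the string length.

We rule out this improvement, and any fixed saving in the exponent of $T$. We do so for two-state DRTAs in which each delay either keeps or switches the state. We call these *toggles* (Sect. 2). Their structure is known in advance, and linear algebra learns them in time polynomial in $T$. They therefore separate the cost of time resolution from the known hardness of identifying a DFA.

The proof first establishes a gap for sparse solutions of linear equations (Sect. 3). It then converts the equations into short timed strings (Sect. 4), from which the lower bounds follow (Sect. 5). For every fixed $\varepsilon>0$, toggles with at most $T^\varepsilon$ transitions, and strings of polylogarithmic length, we obtain these results:

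- Unless NP = RP, no polynomial-time algorithm always finds a consistent DRTA with $T^{1-\varepsilon}$ transitions. This covers RTI with any polynomial-time evidence value, with or without its search procedure.
- Unless NP = RP, no algorithm running in time polynomial in $T$ learns from $T^{1-\varepsilon}$ examples under all distributions. This holds for learners that return DRTAs, DFAs for sampled data, or deterministic timed automata with at most $\log T$ clocks, of any polynomial size.
- In contrast, $O(T)$ examples suffice in polynomial time, and $O(T^\varepsilon\log T)$ suffice with unlimited time.

Section 6 compares these results with earlier work and credits the techniques we use. Section 7 discusses their limits.

## 2 Toggle automata

We write $[T]=\{0,\dots,T-1\}$ and take logarithms to base 2. We need only one event symbol $a$. A *timed string* is a sequence $(a,t_1)\cdots(a,t_L)$ with delays $t_i\in[T]$, and its *length* is $L$. An *example* is a timed string with a label, 1 for positive and 0 for negative. A *sample* is a list of examples.

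A DRTA has finitely many states, a start state, accepting states and transitions. Each transition has a source, a target and an integer interval, its *delay guard*. Guards with the same source are disjoint. An event fires the transition whose guard contains its delay, and the string is rejected if there is none. The *error* of a model under a distribution on examples is the probability that it assigns the wrong label.

**Definition 1** (Toggle) For $G\subseteq[T]$, the *toggle* $A_G$ has start state 0 and accepting state 1. An event switches the state exactly when its delay is in $G$. The guards are the maximal intervals of $[T]$ on which membership in $G$ is constant.

Thus $A_G$ accepts a string if an odd number of its delays lie in $G$. It has at most $4|G|+2$ transitions.

*Example 1* For $T=10$ and $G=\{3,4,5\}$, each state has the guards $[0,2]$, $[3,5]$ and $[6,9]$. This toggle accepts $(a,4)(a,8)$ and rejects $(a,4)(a,8)(a,3)$.

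The following standard bounds are the benchmarks for our results.

**Proposition 1** *Let independent examples from any distribution be labeled by a toggle with at most $m$ transitions. With probability at least $2/3$, a toggle of error at most $\eta$ can be found*

1. *from $O((m\log T)/\eta)$ examples, with no bound on time;*
2. *from $O(T/\eta)$ examples, in time polynomial in $T$ and the sample size.*

*Proof* In a finite class $\mathcal H$, every hypothesis consistent with $\eta^{-1}\ln(3|\mathcal H|)$ examples has error at most $\eta$, with probability at least $2/3$ (Blumer et al. 1987). At most $2T^{m}$ toggles have at most $m$ transitions, which gives the first claim. There are $2^T$ toggles in all. Each example is a linear equation over $\mathbb F_2$ for the indicator vector of $G$. Gaussian elimination therefore finds a consistent toggle, which has at most $2T$ transitions. □

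Our lower bounds use only one property of the returned model: it reads a string once, with limited memory.

**Definition 2** (Compact classifier) A *compact classifier* is a complete DFA over the alphabet $[T]$ with at most $2^{(\log T)^3}$ states. It classifies a timed string by reading its delays.

Throughout, $\varphi$ is a 3-CNF formula with at most $n$ variables and at most $n$ clauses, and $n$ is sufficiently large. We ignore the exponentially small error of making uniform choices with fair coins. We also use the fact that NP ⊆ BPP implies NP = RP.

## 3 Sparse solutions are hard to approximate within any power

The *weight* of a binary vector is its number of ones. The important feature of the next theorem is that the exponent 6 does not depend on $C$.

**Theorem 1** *For every fixed integer $C\ge1$, a deterministic polynomial-time algorithm maps $\varphi$ to a linear system $Be=\beta$ over $\mathbb F_2$ such that:*

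1. *if $\varphi$ is satisfiable, some solution has weight at most $n^6$;*
2. *otherwise, every solution has weight greater than $R=n^C$.*

*Proof* The idea is to store a whole assignment in one element of a large field and to check it with a four-register program. A few small tables encode the register contents at each step. From these tables, every polynomial of moderate degree in the registers can be evaluated linearly. We show that a solution of low weight must simulate the program correctly on polynomials of *all* degrees. This is impossible if $\varphi$ is unsatisfiable.

*The program.* Let $q$ be a power of two with $n^3\le q<2n^3$. Let $h$ be the least multiple of $\log q$ with $h\ge n$, so that $h\le2n$. Construct the field $\mathbb E=\mathbb F_2(\theta)$ of size $2^h$, which is possible in deterministic polynomial time (Shoup 1990). Let $\mathbb F$ be its subfield of size $q$.

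Put $\mathrm{Tr}(Z)=\sum_{j<h}Z^{2^j}$. An element $\xi\in\mathbb E$ encodes the assignment $x_i=\mathrm{Tr}(\theta^{i-1}\xi)$. Every assignment has an encoding, because the trace form is nondegenerate. The program has registers $Z_1,\dots,Z_4$ and runs as follows.

1. Set $Z_4\leftarrow1$.
2. For each clause:
   - Set $Z_3\leftarrow1$.
   - For each of its literals, with variable $x_i$, set $Z_2\leftarrow0$ and repeat $Z_2\leftarrow Z_2^2+\theta^{i-1}Z_1$ exactly $h$ times. Then multiply $Z_3$ by $Z_2+1$ if the literal is positive, and by $Z_2$ otherwise.
   - Set $Z_4\leftarrow Z_4(1+Z_3)$.
3. Set $Z_2\leftarrow Z_1$, square $Z_2$ exactly $h$ times, and add $Z_1$ to it. Set $Z_3\leftarrow0$ and $Z_4\leftarrow Z_4+1$.

The instructions are polynomial maps $\pi_1,\dots,\pi_J$ of degree at most two, with $J=O(n^2)$. Their formal composition is
$$\Pi(Z)=\bigl(Z_1,\;Z_1^{2^h}+Z_1,\;0,\;\Phi(Z_1)+1\bigr)$$
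for a polynomial $\Phi$. For $\xi\in\mathbb E$, the value $\Phi(\xi)$ is 1 if the encoded assignment satisfies $\varphi$, and 0 otherwise. Put $\zeta(Z)=(Z_1,0,0,0)$.

If $\varphi$ is satisfiable, then $\Pi(z)=\zeta(z)$ for some $z\in\mathbb E^4$. Otherwise $Z_1^{2^h}+Z_1=\prod_{\xi\in\mathbb E}(Z_1+\xi)$ is coprime to $\Phi+1$. Bézout's identity then gives a polynomial $g_0=P_1(Z_1)Z_2+P_2(Z_1)Z_4$ with
$$g_0\circ\Pi=1,\qquad g_0\circ\zeta=0.\tag{1}$$

*The equations.* Let $\mathcal P_i$ be the space of polynomials of total degree at most $i$ in $\mathbb E[Z_1,\dots,Z_4]$. Put $N=4R^4$ and $t=4C+1$, so that $N<n^t$. Introduce variables $Y_{ij}$ for $1\le i\le4$ and $0\le j<t$.

For a monomial $g\in\mathcal P_N$, write the exponent of $Z_i$ in base $n$, with digits $d_{ij}$, and put $g^\sharp=\prod Y_{ij}^{d_{ij}}$. Extend this map linearly to $\mathcal P_N$. Then $\deg g^\sharp\le4tn$, and substituting $Y_{ij}=Z_i^{n^j}$ in $g^\sharp$ gives back $g$.

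Lagrange interpolation provides coefficients $\lambda_\alpha\in\mathbb E$ such that
$$P(\theta)=\sum_{\alpha\in\mathbb F}\lambda_\alpha P(\alpha)\qquad\text{for all }P\in\mathbb E[X]\text{ with }\deg P<q.\tag{2}$$
The binary unknowns are $e(s,\alpha,v)$ for $0\le s\le J$, $\alpha\in\mathbb F$ and $v\in\mathbb F^{4t}$. For $Q\in\mathbb E[Y]$ and $g\in\mathcal P_N$, define
$$M_s(Q)=\sum_{\alpha,v}e(s,\alpha,v)\,\lambda_\alpha Q(v),\qquad \Lambda_s(g)=M_s(g^\sharp).$$
We impose the following equations, in which $f$ and $g$ range over monomials:

- (a) $M_s(f^\sharp g^\sharp)=\Lambda_s(fg)$, for all $s$ and $\deg fg\le N$;
- (b) $\Lambda_s(g)=\Lambda_{s-1}(g\circ\pi_s)$, for $s\ge1$ and $\deg g\le N/2$;
- (c) $\Lambda_J(g)=\Lambda_0(g\circ\zeta)$, for $\deg g\le N/2$;
- (d) $\Lambda_0(1)=1$.

Each amounts to $h$ linear equations over $\mathbb F_2$. The system can be written down in time $n^{O(C)}$.

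*Satisfiable formulas.* Choose $z_0$ with $\Pi(z_0)=\zeta(z_0)$, and put $z_s=\pi_s(z_{s-1})$. Write $z_{s,i}^{n^j}=y_{sij}(\theta)$ with $y_{sij}\in\mathbb F_2[X]$ of degree less than $h$. Set $e(s,\alpha,v)=1$ exactly when $v=(y_{sij}(\alpha))_{i,j}$. The weight is $(J+1)q\le n^6$.

If $\deg Q\le8tn$, substituting the polynomials $y_{sij}$ in $Q$ gives degree at most $16tn^2<q$. By (2), $M_s(Q)$ is then the value of $Q$ at $(z_{s,i}^{n^j})_{i,j}$. Hence $\Lambda_s(g)=g(z_s)$ and $M_s(f^\sharp g^\sharp)=f(z_s)g(z_s)$, and (a)–(d) hold.

*Unsatisfiable formulas.* Suppose that a solution has weight at most $R$, and fix $s$. At most $R$ points $v$ occur in the sum $M_s$. For each $i$, the $R+1$ polynomials $(Z_i^0)^\sharp,\dots,(Z_i^R)^\sharp$ are linearly dependent as functions on these points. So there is a monic polynomial $p_i(Z_i)$ of degree at most $R$ such that $p_i^\sharp$ vanishes on all of them. By (a) and bilinearity,
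$$\Lambda_s(p_ig)=0\qquad\text{whenever }\deg(p_ig)\le N.\tag{3}$$

The ideal $I_s=(p_1,\dots,p_4)$ has codimension at most $R^4$. Every polynomial $g$ has a unique remainder modulo $I_s$ whose degree in each $Z_i$ is less than $\deg p_i$. Define $\tilde\Lambda_s(g)$ by applying $\Lambda_s$ to this remainder. The functional $\tilde\Lambda_s$ is linear and vanishes on $I_s$. Division by the $p_i$ never increases total degree, so (3) shows that $\tilde\Lambda_s=\Lambda_s$ on $\mathcal P_N$.

We claim that a linear functional is zero if it vanishes both on $\mathcal P_D$ and on an ideal of codimension at most $D$. Consider the increasing images of $\mathcal P_0,\mathcal P_1,\dots$ in the quotient ring. If two consecutive images coincide, that image contains 1 and is closed under multiplication by the variables, so it is the whole quotient. Hence $\mathcal P_D$ maps onto the quotient, which proves the claim.

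The functional $g\mapsto\tilde\Lambda_{s-1}(g\circ\pi_s)$ vanishes on the preimage of $I_{s-1}$ under a homomorphism of $\mathbb E$-algebras. This preimage is an ideal of codimension at most $R^4$. The difference between this functional and $\tilde\Lambda_s$ therefore vanishes on an ideal of codimension at most $2R^4=N/2$. By (b) and the claim, the difference is zero. The same argument applies to (c). For every polynomial $g$, we obtain
$$\tilde\Lambda_0(g\circ\Pi)=\tilde\Lambda_J(g)=\tilde\Lambda_0(g\circ\zeta).$$
Taking $g=g_0$ and using (1) and (d) gives $1=0$, a contradiction. □

## 4 From equations to timed strings

We could read each unknown of Theorem 1 as a time value and each equation as an example. This would fall short in three ways. The bound $R$ would be only a small power of the number of time values. The strings could be as long as that number. Finally, the argument would restrict toggles only. Section 4.1 resolves the first two problems, and Sects. 4.2 and 4.3 resolve the third.

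We use three published tools. The first is a family of binary linear codes with linear length and constant relative distance $\gamma_0>0$, constructible in polynomial time (Justesen 1972). The second is the linear form of probabilistically checkable proofs of proximity.

**Fact 1** (Ben-Sasson et al. 2006) *For every $\gamma>0$ there are constants $\sigma,c_0>0$ and a polynomial-time algorithm with the following property. Given a linear subspace $X\subseteq\mathbb F_2^N$, it introduces polynomially many auxiliary variables and lists polynomially many tests. Each test is a homogeneous linear system in at most $(\log N)^{c_0}$ variables. Every $x\in X$ has an extension that passes all tests. If $x$ has relative Hamming distance at least $\gamma$ from $X$, every extension fails at least a fraction $\sigma$ of them.*

The third tool concerns two-player games. A referee draws two questions and a constraint. Each player sees only their own question, and they win if their answers satisfy the constraint. In a *projection game*, each constraint allows at most one second answer for each first answer. The *value* is the largest winning probability. The same pair of questions may occur with different constraints.

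**Fact 2** (Rao 2011; in this form Dinur and Steurer 2014, Corollary 1.2) *If a projection game has value at most $1-\delta$, then the probability of winning all of $k$ independent copies, played simultaneously, is at most $(1-\delta^2/16)^k$.*

### 4.1 A system of local tests

**Definition 3** (Test system) A *test system* is an explicitly listed probability distribution on tests over a set of binary variables. Each test has a nonempty set of variables, its *scope*. A *plain* test is a system of linear equations on its scope, not necessarily homogeneous. A *keyed* test has scope $\{u,u'\}$ and a key bit $r$ of its own, and it requires $u'=ru$. The vector of key bits is the *key*. It is left unspecified.

**Proposition 2** *For every $0<\varepsilon<1$ there are an integer $c_1$ and a randomized polynomial-time algorithm that maps $\varphi$ to a test system on $T\ge n$ variables with the following properties, where $w=\lceil\log T\rceil^{c_1}$.*

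1. *Every scope has at most $w$ variables, and every keyed test has probability at most $T^{\varepsilon-1}$.*
2. *If $\varphi$ is satisfiable, then for every key some assignment of weight at most $T^\varepsilon$ passes all tests.*
3. *If $\varphi$ is unsatisfiable, then with probability $1-o(1)$ the system is* sound: *every fixed assignment fails with probability at least $1/w$ over the test and a uniformly random key.*

*Proof* We arrange copies of the system from Theorem 1 in a tree. An active node must solve its copy, and its solution determines which children are active. A sparse solution activates few children. If no sparse solution exists, activity spreads to many leaves, and every active leaf must guess a key bit.

Apply Theorem 1 with $C=\lceil14/\varepsilon\rceil$, and let $V>R$ be the number of unknowns.

*Spreading maps.* Call an integer $j$ a *scale* if $\lfloor\log R\rfloor\le j\le\lfloor\log V\rfloor$. There are at most $\log V$ scales. Put $D=\lceil2\log V\rceil$ and $W_j=2^{j+9}D\ge R$. Choose a binary $W_j\times V$ matrix $H_j$ in which each column is the sum of $D$ uniformly random unit vectors, all independent. We claim that, with probability at least $1-2/V$, for all scales $j$ and vectors $e$,
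$$2^j\le|e|<2^{j+1}\quad\Longrightarrow\quad|H_je|\ge2^{-10}W_j,\tag{4}$$
where $|\cdot|$ denotes weight.

Fix such an $e$, of weight $k$, and expose its $kD$ unit vectors one at a time. Each repeats an earlier one with conditional probability at most $kD/W_j\le2^{-8}$. The probability of at least $kD/4$ repeats is at most $2^{kD}2^{-2kD}\le V^{-2k}$. With fewer repeats, at least $kD/2\ge2^{-10}W_j$ coordinates are hit exactly once. A union bound over the at most $V^k$ vectors of each weight $k$ proves the claim.

*The tree.* Put $\Gamma=R^d$, for a constant $d$ chosen below. Each node $\nu$ has a *width* $\omega(\nu)$, and the root has width 1. A node of width at least $\Gamma$ is a leaf. Every other node has, for each scale $j$, a group of $W_j$ children of width $\omega(\nu)W_j$. The depth is at most $d$.

The *type* of a node is the sequence of scales on its path from the root. The number $K$ of types is at most $(1+\log V)^d$. Exactly $\omega(\nu)$ nodes have the same type as $\nu$. Hence $\mu(\nu)=1/(K\omega(\nu))$ is a probability distribution on nodes.

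*The tests.* Every node has a variable $u_\nu$ and is called *active* if $u_\nu=1$. A leaf has one more variable $u'_\nu$ and the keyed test $u'_\nu=r_\nu u_\nu$.

Let $\mathrm{Enc}:\mathbb F_2^{V+1}\to\mathbb F_2^M$ be a linear code with relative distance at least $\gamma_0$ and $M=O(V)$. An inner node has a block $b_\nu$ of $M$ further variables. For each scale $j$, form a word $x_{\nu j}$ with three parts of equal length:

- $MW_j$ repetitions of $u_\nu$;
- $W_j$ repetitions of $b_\nu$;
- $M$ repetitions of the vector of $u$-variables of the children in group $j$.

Let $X_j$ be the subspace of words formed in this way from the triples $(u,\mathrm{Enc}(u,e),H_je)$ with $Be=u\beta$. Apply Fact 1 to $X_j$ with $\gamma=\min(\gamma_0,2^{-10})/7$. This gives plain tests for $x_{\nu j}$, with fresh auxiliary variables that belong to $\nu$. Add $u_\nu$ to each scope. At the root, also add the equation $u_\nu=1$ to every test.

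To draw a test, draw $\nu$ from $\mu$. For a leaf, take its keyed test. For an inner node, take a uniform scale and then a uniform test for that scale.

*Parameters.* Let $U=n^{O(C)}$ bound $V$, all $W_j$, and the number of variables that belong to one node. It does not depend on $d$, so we can choose $d$ with $U^3\le\Gamma^{\varepsilon/2}$. Every width is at most $\Gamma U$, and some type has at least $\Gamma$ nodes. The total number $T$ of variables therefore satisfies
$$\Gamma\le T\le K\Gamma U^2\le\Gamma^{1+\varepsilon/2}.$$
The construction takes polynomial time, and $\log T=\Theta(\log n)$. Scopes have polylogarithmic size. A keyed test has probability at most $1/\Gamma\le T^{\varepsilon-1}$. This proves property 1 for large enough $c_1$.

*Satisfiable formulas.* Let $e$ be a solution of weight at most $n^6$. Activate the root. At every active inner node, set $b_\nu=\mathrm{Enc}(1,e)$, activate the children according to the vectors $H_je$, and choose auxiliary values that pass the tests. At every active leaf set $u'_\nu=r_\nu$. Set all other variables to zero.

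The tests of inactive nodes are homogeneous, so all tests pass. An active node has at most $n^6D\log V\le n^7$ active children. Since $n^{7d}\le\Gamma^{\varepsilon/2}$, the total weight is at most $2n^{7d}U\le\Gamma^\varepsilon\le T^\varepsilon$.

*Unsatisfiable formulas.* Assume (4) and fix an assignment. Call a node *bad* in any of these cases:

- it is the root and is inactive;
- it is an active leaf;
- it is an inner node and some $x_{\nu j}$ has relative distance at least $\gamma$ from $X_j$.

Let $\nu$ be active and not bad. Then $\nu$ is an inner node, and each $x_{\nu j}$ is within distance $\gamma$ of a word formed from some pair $(u^j,e^j)$. Its first part forces $u^j=1$. Its second part puts $b_\nu$ within distance $3\gamma<\gamma_0/2$ of $\mathrm{Enc}(1,e^j)$. So all $e^j$ equal a single vector $e$.

This vector solves $Be=\beta$, and hence $|e|>R$. Thus (4) applies to $e$ at some scale $j$. The third part of $x_{\nu j}$ shows that at least $(2^{-10}-3\gamma)W_j\ge2^{-11}W_j$ children in group $j$ are active.

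By induction from the leaves, every active node $\nu$ of depth $i$ has bad nodes of total $\mu$-measure at least $2^{-11(d-i)}\mu(\nu)$ in its subtree. The root is active or bad, so the bad nodes have measure at least $2^{-11d}/K$. Given a bad node, the test fails with probability at least $\min(1/2,\sigma/\log V)$. The product of these two bounds is at least $1/w$ for large enough $c_1$. □

### 4.2 Generating timed strings

Fix a test system from Proposition 2 and identify its variables with the time values in $[T]$. Put
$$\kappa=\frac1{16w^4},\qquad \ell=\frac{64\lceil\log T\rceil^3}{\kappa}.$$
An example will express a random sum of equations from $\ell$ tests. We divide this sum among three consecutive parts of the string, so that an automaton has to carry information between them. For a key $r$, the distribution $\mathcal D_r$ is generated as follows.

1. Draw independent tests $E_1,\dots,E_\ell$, and a uniform variable $v_i$ from the scope of each $E_i$.
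2. A *slot* is a pair $(i,v)$ with $v$ in the scope of $E_i$. Write the equations of $E_i$ on the slots $(i,\cdot)$. Add up a uniformly random subset of all these equations. Write the sum as $\langle z,g\rangle=b$, where $g$ is the vector of unknowns indexed by slots.
3. Draw a uniform binary vector $x$ indexed by slots, and a uniform $y\in\mathbb F_2^\ell$. Let $\iota(y)$ have the entry $y_i$ in slot $(i,v_i)$ and zero elsewhere.
4. Output the label $b$ and the timed string
$$\tau=\mathrm{str}(x)\;\mathrm{str}(\iota(y))\;\mathrm{str}(x+\iota(y)+z).$$
Here $\mathrm{str}(x)$ lists the event $(a,v)$ for each slot $(i,v)$ at which $x$ is 1, in lexicographic order of the slots.

The length of $\tau$ is at most $3\ell w$, which is polylogarithmic in $T$.

### 4.3 Properties of the distribution

**Proposition 3** *If the indicator vector of $G\subseteq[T]$ passes all tests under the key $r$, then $A_G$ has error zero under $\mathcal D_r$.*

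*Proof* Let $g$ be 1 on the slots $(i,v)$ with $v\in G$, and 0 on the others. The toggle outputs $\langle x,g\rangle+\langle\iota(y),g\rangle+\langle x+\iota(y)+z,g\rangle=\langle z,g\rangle$. This equals $b$, because $g$ satisfies every equation in the sum. □

For a sound system, we show that a fixed classifier does better than guessing for only an exponentially small fraction of the keys.

**Lemma 1** *Suppose that the test system is sound, and let $A$ be a compact classifier. For a uniformly random key $r$,*
$$\Pr_r\Bigl[A\text{ has error less than }\tfrac12-T^{-2}\text{ under }\mathcal D_r\Bigr]\le2^{2(\log T)^3}\exp\Bigl(-\frac{\kappa^2T^{1-\varepsilon}}{96}\Bigr).$$

*Proof* We turn $A$ into strategies for $\ell$ copies of a game. The strategies do not depend on the key. We then bound a high moment of their winning probability.

*The game.* The referee draws a test, a uniform variable $v$ in its scope, and a fresh key bit that neither player sees. The first player receives the test and assigns values to its scope. The second receives $v$ and assigns it a value. They win if the first assignment passes the test and the two agree on $v$. This is a projection game.

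A deterministic strategy of the second player is an assignment to all variables. By soundness, it fails the test with probability at least $1/w$. In that event, the first player's answer either fails too or differs from it somewhere on the scope. The value is therefore at most $1-1/w^2$. By Fact 2, the players win $k$ simultaneous copies with probability at most $e^{-\kappa k}$. Randomized strategies obey the same bound.

*Strategies from the classifier.* Fix the tests $E_i$ and the variables $v_i$. For states $p,p'$ of $A$, define three functions.

- $f_p(x)$ is 1 if $\mathrm{str}(x)$ leads from the start state to $p$, and 0 otherwise.
- $f_{pp'}(y)$ is 1 if $\mathrm{str}(\iota(y))$ leads from $p$ to $p'$, and 0 otherwise.
- $F_{p'}(x)$ is $-1$ if $\mathrm{str}(x)$ is accepted from $p'$, and 1 otherwise.

The function $f_p$ depends only on the scopes of the $E_i$, and $f_{pp'}$ only on the $v_i$. Writing $A(\tau)$ for the label assigned by $A$, we have
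$$(-1)^{A(\tau)}=\sum_{p,p'}f_p(x)\,f_{pp'}(y)\,F_{p'}(x+\iota(y)+z).$$

Let $\hat f(g)=\mathrm E_x[f(x)(-1)^{\langle x,g\rangle}]$ denote Fourier coefficients. Let $\mathrm{Sol}$ be the set of slot vectors that satisfy all $\ell$ tests under the key $r$. The expectation of $(-1)^{\langle z,g\rangle+b}$ over $(z,b)$ is 1 for $g\in\mathrm{Sol}$ and 0 otherwise. Expanding $F_{p'}$ in its Fourier series thus gives
$$\mathrm E_{x,y,z,b}\bigl[(-1)^{A(\tau)+b}\bigr]=\sum_{p,p'}\sum_{g\in\mathrm{Sol}}\hat F_{p'}(g)\,\hat f_p(g)\,\hat f_{pp'}(g|_v),\tag{5}$$
where $g|_v=(g_{(i,v_i)})_{i\le\ell}$.

Each pair $p,p'$ defines a strategy for $\ell$ copies of the game. The first player answers $g$ with probability $\hat f_p(g)^2$. Independently, the second answers $g'$ with probability $\hat f_{pp'}(g')^2$. By Parseval's identity each player's probabilities sum to at most 1, and any remainder goes to the zero answer.

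Let $\rho_{pp'}(r)$ be the winning probability of this strategy when the referee uses the fixed key $r$ in place of fresh bits. Then
$$\rho_{pp'}(r)\ge\mathrm E_{(E_i,v_i)_i}\sum_{g\in\mathrm{Sol}}\hat f_p(g)^2\,\hat f_{pp'}(g|_v)^2.$$
Apply the Cauchy–Schwarz inequality to the inner sum of (5), using $\sum_g\hat F_{p'}(g)^2=1$. Averaging over the questions and using Jensen's inequality yields
$$1-2\,\mathrm{error}_{\mathcal D_r}(A)\le\sum_{p,p'}\sqrt{\rho_{pp'}(r)}.\tag{6}$$

*A moment bound.* Fix $p,p'$ and write $\rho=\rho_{pp'}$. Put $s=\lfloor\kappa T^{1-\varepsilon}/(6\ell)\rfloor$ and $k=s\ell$. For large $T$,
$$\kappa T^{1-\varepsilon}/12\le k\le\kappa T^{1-\varepsilon}/6.$$
Play the strategy $s$ times independently. Then $\mathrm E_r[\rho(r)^s]$ is the probability of winning all $k$ copies under one shared random key.

Let $X$ count the copies whose test is keyed and has already occurred in an earlier copy. Given the earlier tests, each copy is counted with probability at most $kT^{\varepsilon-1}$. Hence
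$$\mathrm E[4^X]\le(1+3kT^{\varepsilon-1})^k\le e^{\kappa k/2}.$$

Condition on all questions and answers, which are independent of the key. Let $P_{\rm shared}$ and $P_{\rm fresh}$ be the conditional winning probabilities with a shared key and with fresh bits. Each copy on its own is won with conditional probability $0$, $1/2$ or $1$, and $P_{\rm fresh}$ is the product of these numbers.

If one of them is zero, then $P_{\rm shared}=0$. Otherwise, discard the $X$ repeated copies. The remaining copies use distinct key bits, and each discarded factor is at least $1/2$. In both cases $P_{\rm shared}\le2^XP_{\rm fresh}$.

The bound on the repeated game gives $\mathrm E[P_{\rm fresh}^2]\le\mathrm E[P_{\rm fresh}]\le e^{-\kappa k}$. By Cauchy–Schwarz,
$$\mathrm E_r[\rho(r)^s]\le\sqrt{\mathrm E[4^X]\;\mathrm E[P_{\rm fresh}^2]}\le e^{-\kappa k/4}.$$
Markov's inequality now gives
$$\Pr_r\bigl[\rho(r)>e^{-\kappa\ell/8}\bigr]\le e^{-\kappa k/8}\le\exp(-\kappa^2T^{1-\varepsilon}/96).$$

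There are at most $2^{2(\log T)^3}$ pairs of states. If no pair exceeds this threshold, the right side of (6) is at most $2^{2(\log T)^3}e^{-4(\log T)^3}\le T^{-2}$. A union bound over the pairs proves the lemma. □

**Theorem 2** *For every $0<\varepsilon<1$ there are a constant $c$ and a randomized polynomial-time reduction with the following properties. It maps $\varphi$ to a number $T$, with $n\le T\le n^{O(1)}$, and a polynomial-time sampler for a distribution on examples of length at most $(\log T)^c$ with delays in $[T]$.*

1. *If $\varphi$ is satisfiable, some toggle with at most $T^\varepsilon$ transitions has error zero.*
2. *Fix in advance, for each $T$, a set $\mathcal H_T$ of at most $2^{T^{1-\varepsilon}}$ compact classifiers. If $\varphi$ is unsatisfiable, then with probability $1-o(1)$ every member of $\mathcal H_T$ has error at least $1/2-T^{-2}$. The term $o(1)$ does not depend on the chosen sets.*

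*Proof* Apply Proposition 2 with $\varepsilon/2$, draw a uniform key $r$, and output the sampler for $\mathcal D_r$. In the satisfiable case, Proposition 3 gives a toggle with at most $4T^{\varepsilon/2}+2\le T^\varepsilon$ transitions.

In the unsatisfiable case, the system is sound with probability $1-o(1)$. Given a sound system, Lemma 1 bounds the probability that some member of $\mathcal H_T$ has smaller error by
$$2^{T^{1-\varepsilon}+2(\log T)^3}\exp(-\kappa^2T^{1-\varepsilon/2}/96).$$
This tends to zero, because $1/\kappa$ is polylogarithmic in $T$. □

## 5 Lower bounds for identification

We apply Theorem 2 to two sets of classifiers: the small DRTAs, and the models that a given learner can produce from few examples.

### 5.1 The size of the identified automaton

**Theorem 3** *For every $0<\varepsilon<1$ there is a constant $c$ such that, unless NP = RP, no randomized algorithm solves the following problem with probability at least $2/3$ in time polynomial in $T$.*

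- *The input is $T$ and a sample of at most $T$ examples, of total length at most $T$, with delays in $[T]$. Each string has length at most $(\log T)^c$. Some toggle with at most $T^\varepsilon$ transitions is consistent with the sample.*
- *The output is a DRTA with at most $T^{1-\varepsilon}$ transitions that labels at least 51% of the examples correctly.*

*Proof* Suppose that such an algorithm exists. Apply Theorem 2 with $\varepsilon/2$, and draw $M=\lfloor T/(\log T)^c\rfloor$ examples. Run the algorithm up to its time bound, and accept $\varphi$ if it returns a DRTA with the required properties. A satisfiable formula is accepted with probability at least $2/3$.

Consider the DRTAs with at most $T^{1-\varepsilon}$ transitions. After restricting the guards to $[T]$ and removing unreachable states, each can be described in $O(T^{1-\varepsilon}\log T)$ bits. With a rejecting sink added, they form a set of at most $2^{T^{1-\varepsilon/2}}$ compact classifiers.

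If $\varphi$ is unsatisfiable, then with probability $1-o(1)$ all of them have error at least $1/2-T^{-2}$. By Hoeffding's inequality, each then labels 51% of the sample correctly with probability $e^{-\Omega(M)}$. A union bound shows that $\varphi$ is accepted with probability $o(1)$. Hence 3-SAT is in BPP. □

The prefix tree with single-value guards is consistent and has at most $T$ transitions. So no fixed exponent better than that of memorizing the sample can be guaranteed, even when two states suffice.

### 5.2 The amount of data

A learner might return a large model and still generalize well. The next theorem therefore bounds the size of the model only through the running time. By an *automaton model* we mean one of the following:

- a DRTA;
- a DFA that reads the sampled string, at a sampling rate chosen by the learner;
- a deterministic timed automaton with at most $\log T$ clocks.

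**Theorem 4** *For every $0<\varepsilon<1$ there is a constant $c$ such that, unless NP = RP, no randomized learner running in time polynomial in $T$ has the following guarantee. For every toggle over $[T]$ with at most $T^\varepsilon$ transitions, and every distribution on strings of length at most $(\log T)^c$, it uses at most $T^{1-\varepsilon}$ independent examples and returns, with probability at least $2/3$, an automaton model of error at most $1/2-1/T$.*

*Proof* For large $T$, an automaton model of size polynomial in $T$ agrees with a compact classifier on all strings of length at most $T$. This is immediate for DRTAs. For a DFA on sampled strings, compose the transitions that encode one event. For a timed automaton, all clock values are integers below $T^2$. It therefore has at most $T^{O(1)}T^{2\log T}$ relevant configurations, which we use as states.

Suppose that the learner exists. Apply Theorem 2 with $\varepsilon/2$ and run the learner on the resulting distribution. Reject $\varphi$ if the learner exceeds its bounds or does not return an automaton model. Otherwise, evaluate the model on $T^3$ fresh examples, and accept if the observed error is at most $1/2-1/(2T)$.

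By Hoeffding's inequality, the observed error is within $1/(4T)$ of the true error with probability $1-o(1)$. A satisfiable formula is thus accepted with probability at least $2/3-o(1)$.

Now let $\varphi$ be unsatisfiable, and fix the learner's random bits. For each $T$, its output is determined by its examples. These can be described in $O(T^{1-\varepsilon}(\log T)^{c+1})$ bits. Its possible outputs therefore give a set $\mathcal H_T$ of at most $2^{T^{1-\varepsilon/2}}$ compact classifiers, fixed before the reduction runs.

By Theorem 2, with probability $1-o(1)$ all of them have error at least $1/2-T^{-2}$. Averaging over the learner's random bits, we accept with probability $o(1)$. Hence 3-SAT is in BPP. □

**Corollary 1** *Fix $b>0$ and $0<\gamma<1$. Consider learners that return automaton models for toggles with at most $m$ transitions, on strings of length at most $L$. Unless NP = RP, none of them reaches 51% accuracy, with probability at least $2/3$ under all distributions, from $(mL)^bT^{1-\gamma}$ examples in time polynomial in $m$, $L$ and $T$. In particular, none reaches this accuracy in time polynomial in $m$, $L$ and $\log T$.*

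*Proof* Take $\varepsilon=\gamma/(b+2)$ in Theorem 4. For $m\le T^\varepsilon$, $L\le(\log T)^c$ and large $T$, the number of examples is at most $(\log T)^{bc}T^{1-2\varepsilon}\le T^{1-\varepsilon}$. A learner of the last kind reads at most $(mL)^bT^{1/2}$ examples, for some $b$ and all large $T$. □

## 6 Related work

The closest work is that of Verwer et al. (2012). Their NP-completeness proof uses five states and an unbounded alphabet, and requires the output to have the prescribed structure. Theorem 3 uses two states and one symbol, allows any output structure, and has a nearly linear gap. Unlike theirs, our reduction is randomized. Fisman et al. (2023) and Habermehl and Loulergue (2026) give efficient identification in the limit for symbolic automata over ordered alphabets. These positive results rely on characteristic sets, so they do not conflict with ours.

For DFAs, Pitt and Warmuth (1993) excluded approximation of the smallest consistent automaton within any polynomial. Chalermsook et al. (2014) obtained a gap between $N^\varepsilon$ and $N^{1-\varepsilon}$ states for samples of size $N$, and thereby excluded efficient proper learning unless NP = RP. Kearns and Valiant (1994) proved hardness for arbitrary hypotheses under cryptographic assumptions. These results transfer to DRTAs with two time values. They need a growing number of states, however, and do not address the dependence on $T$.

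A toggle computes a parity, and a short string mentions few of its variables. Our problem is thus related to learning sparse parities (Bhattacharyya et al. 2016) and to the infinite attribute model of Blum (1992). Boyle et al. (2022) base pseudorandom correlation functions on parities of comparisons, under a variant of the assumption that noisy parities are hard to learn. This is average-case evidence for the difficulty of learning functions like toggles.

Gaps between the data needed with and without a time limit go back to Decatur et al. (2000). Blanc et al. (2025) first derived such gaps from NP-hardness. Their bounds hold against unrestricted hypotheses, for a class built from an NP verifier. Ours restrict the hypotheses to automata, but concern a natural class and determine its exponent from NP ≠ RP alone.

Several ideas in our proofs come from earlier work.

- Tables of Reed–Solomon symbols with linear constraints on their moments underlie the recent polynomial-factor hardness results for decoding and lattice problems (OpenAI 2026; see also Hair and Sahai 2026). As far as we know, the weight of the intended solution grows with the gap in those reductions. Proposition 2 needs the fixed exponent of Theorem 1.
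- Splitting exponents into digits and interpolating over a small field comes from Guruswami et al. (2009) and Kedlaya and Umans (2011).
- The tree is a variant of the gap amplification of Arora et al. (1997). The spreading maps are standard random expanders, as in Sipser and Spielman (1996).
- Extracting strategies from Fourier coefficients follows Håstad (2001), in the form for linear constraints used by Khot (2001).
- Using secret random bits to force a hypothesis to have a long description follows Hirahara (2022).

## 7 Discussion

Binary time constraints make a DRTA compact, and a compact model is statistically easy to learn. We have shown that, unless NP = RP, an efficient automaton learner cannot always collect this benefit. Already for two states, its worst-case guarantee cannot save any fixed power of $T$ over treating every time value separately. Hence no polynomial-time evidence value or search procedure extends the efficient convergence of RTI to random examples from arbitrary distributions.

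The result has three limits. First, our distributions are adversarial. They do not contradict the experiments on random DRTAs, but they show that an explanation of those experiments must use properties of the targets or of the data. Second, Theorem 4 restricts the memory of the returned model, and we do not prove it for arbitrary circuits or for nondeterministic automata. Third, our targets have up to $T^\varepsilon$ transitions. The lower bound therefore exceeds any fixed power of the target size, but we do not show that it is exponential in that size. Whether the same bound holds for targets with polylogarithmically many transitions, under a stronger worst-case assumption, remains open.
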